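\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{framed}
\usepackage[british]{babel}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{myrule}{Rule}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\mathbb{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\half}{\tfrac12}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{#1)} \emph{#2}\ }

\title{Prudent play with any number of players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edixhoven and Kosters showed that a short game with three prudent players and a given starting player reduces to a single simple value, and asked for a generalisation to more players. We extend their preference relation to $N$ players and prove that it always amounts to comparing one dyadic rational per player. For $N=3$ this recovers their theorem. For every $N\geq4$ we determine exactly which vectors of $N$ dyadic rationals occur. For fixed $N\geq4$ and a given starting player, games with at most $n$ moves produce $(2+o(1))(2^N-1)\,2^{N(n-3)}$ different vectors as $n\to\infty$, against exactly $3n$ for three players.
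\end{abstract}

\section{Introduction}
James Propp~\cite{propp} states the basic difficulty of multiplayer games in one sentence:

\begin{quote}
\textit{It is important to notice that in a three-player game, it is possible that none of the players has a winning strategy.}
\end{quote}

Extensions of the two-player theory~\cite{onag,cgt} deal with this in different ways. Li~\cite{li} and Straffin~\cite{straffin} prescribe what a losing player wants. Propp~\cite{propp}, Cincotti~\cite{cincotti} and Spindler~\cite{spindler} ask what a player can guarantee against all others. Loeb~\cite{loeb} classifies games by their stable winning coalitions, with an axiomatic refinement for three players. Our starting point is the work of Edixhoven and Kosters~\cite{ek}, whose \emph{prudent} players compare game trees recursively and keep all options that they cannot rule out. Their main theorem says that for three players and a given starting player, every short game reduces to a \emph{simple value}, so that games with at most $n$ moves have at most $3n$ values. They leave open how to generalise the notation and the theorem to $N>3$. We know of no earlier answer.

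We give an answer for all $N$, using the prudent relation in the form in which it is applied in the proofs of~\cite{ek} (Definition~\ref{def:prudent}). There are three results.
\begin{itemize}
\item Every value $X$ has a \emph{rank vector} $v(X)$ of $N$ dyadic rationals in $[0,1]$, and player $p$ prudently prefers $Y$ to $X$ exactly when $v_p(X)<v_p(Y)$ (Theorem~\ref{thm:order}). The three-player theorem is a short consequence.
\item For $N\geq4$, a dyadic vector is the rank vector of a prudent game exactly when any two coordinates add up to at most $1$, apart from two explicit families of exceptions (Theorem~\ref{thm:main}).
\item For fixed $N\geq4$, the games with at most $n$ moves have $(2+o(1))(2^N-1)\,2^{N(n-3)}$ different rank vectors (Theorem~\ref{thm:count}). In particular, the linear bound fails as soon as a fourth player joins.
\end{itemize}
The ranks are built with Conway's simplicity rule~\cite{onag}. Comparing two sets by comparing all pairs of their members is a familiar idea in social choice, see Kelly~\cite{kelly}, as is judging a set by its worst and best members, see Kannai and Peleg~\cite{kp}.

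Section~\ref{sec:games} fixes the games and their values, and Section~\ref{sec:clobber} gives an example from Clobber. In Section~\ref{sec:simplifying} we introduce the ranks and classify them, and in Section~\ref{sec:results} we count them. Section~\ref{sec:conclusions} discusses what remains open.

\section{$N$-player games}
\label{sec:games}
We follow the conventions of~\cite{ek}. Players $1,\ldots,N$, with $N\geq2$, move in cyclic order. A player without a legal move is skipped, and whoever moves last wins. Games are \emph{short}, so their game trees are finite, and some move is possible in the initial position. The starting player is part of the game, except in Corollary~\ref{cor:start}. The \emph{length} of a game is the largest number of moves in a play, where skipped turns do not count.

\begin{framed}
\begin{definition}
A \emph{value} is either a \emph{leaf} $a\in\{1,\ldots,N\}$, or an expression $[X_1,\ldots,X_m]_p$ consisting of a player $p$, its \emph{owner}, and an unordered set of $m\geq2$ distinct values, its \emph{options}. A leaf has no owner and has \emph{height} $0$. Any other value has height one more than its highest option.
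\end{definition}
\end{framed}

The leaf $a$ is a win for $a$, and $[X_1,\ldots,X_m]_p$ is a choice made by $p$. In~\cite{ek} the owner is encoded by padding a list with one-element lists, whose number only matters modulo $N$. We write the owner and drop the padding.

\section{Clobber}
\label{sec:clobber}
Clobber~\cite{clobber} is played with tokens on the vertices of a graph. In the $N$-player version of~\cite{ek}, a player moves one of their tokens onto an adjacent token of any opponent, which is captured.

\begin{framed}
\begin{example}
\label{ex:spider}
Let $N=4$. Put a token of player 1 on a central vertex. For each $a\in\{2,3,4\}$, attach to it, by one end, a path of two vertices that both carry a token of $a$. Player 1 starts and must enter one of the paths, after which the corresponding player recaptures and wins. The value is $[2,3,4]_1$.
\end{example}
\end{framed}

Nothing below depends on the rules of Clobber.

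\section{Simplifying the game tree}
\label{sec:simplifying}
We first attach numbers to values, then show that these numbers describe prudent play, and finally determine which of them occur.

\subsection{Dyadic ranks}
Let $\D$ be the set of dyadic rationals in $[0,1]$. The \emph{birthday} $\beta(t)$ of $t\in\D$ is the least $k\geq0$ for which $2^kt$ is an integer. For $a<b$ in $\D$, let $s(a,b)$ be the number of least birthday strictly between $a$ and $b$. It is unique, because between two numbers with the same positive birthday lies one with a smaller birthday. We put $s(a,a)=a$. The \emph{neighbours} of $t\in\D\setminus\{0,1\}$ are $t^\pm=t\pm2^{-\beta(t)}$.

\begin{framed}
\begin{lemma}
\label{lem:dyadic}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The function $s$ is non-decreasing in both arguments. Moreover, $s(1-b,1-a)=1-s(a,b)$ and $\beta(s(a,b))\leq1+\max(\beta(a),\beta(b))$.
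\item If $t^-\leq a<t<b\leq t^+$, then $s(a,b)=t$. Both neighbours of $t$ have birthday at most $\beta(t)-1$. If $\beta(t)\geq2$, then one of them, the \emph{older} one, has birthday at most $\beta(t)-2$.
\item If $T\subseteq\D$ is closed under $s$, then $T$ contains every dyadic number between two of its members.
\end{enumerate}
\end{lemma}
\end{framed}

\begin{proof}
(a) Suppose that $a\leq a'$ and $b\leq b'$, but $x=s(a,b)>x'=s(a',b')$. Then $a\leq a'\leq x'<x\leq b\leq b'$. Neither interval is a point, so both contain $x$ and $x'$ in their interior. Each of $x,x'$ then has a smaller birthday than the other, which is absurd. The second claim follows from $\beta(1-t)=\beta(t)$, and the third from considering the midpoint.

(b) Write $t=j/2^k$ with $j$ odd. Then $t$ is the only multiple of $2^{-k}$ strictly between its neighbours. The integers $j\pm1$ are even, and one of them is divisible by $4$.

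(c) Let $a<t<b$ with $a,b\in T$. As long as $s(a,b)\neq t$, replace $a$ or $b$ by $s(a,b)$, keeping $t$ in between. The new numbers are distinct and have birthday at most $\beta(t)$, so the process stops.
\end{proof}

For a finite nonempty set $S\subseteq\D^N$, define the vector $\sigma S$ by
\[
(\sigma S)_q=s\Bigl(\min_{x\in S}x_q,\ \max_{x\in S}x_q\Bigr).
\]
We write $e_1,\ldots,e_N$ for the unit vectors.

\begin{framed}
\begin{definition}
The \emph{rank vector} of a value is given by
\[
v(a)=e_a,\qquad v([X_1,\ldots,X_m]_p)=\sigma\{v(X_1),\ldots,v(X_m)\}.
\]
Its coordinate $v_q(X)$ is the \emph{rank} of $X$ for player $q$.
\end{definition}
\end{framed}

By induction, $v_q(X)=0$ exactly when $q$ does not occur as a leaf of $X$, and $v_q(X)=1$ exactly when $X$ is the leaf $q$. Ranks are not probabilities: Example~\ref{ex:spider} has rank vector $(0,\half,\half,\half)$.

\subsection{Player preferences}
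A \emph{reading} of a value $X$ is the set $\{X\}$ or, if $X$ is not a leaf, the set of its options. A \emph{proper pair} for $(X,Y)$ consists of a reading $A$ of $X$ and a reading $B$ of $Y$ with $(A,B)\neq(\{X\},\{Y\})$.

The \emph{selfish} relation $\leq_p$ is the least reflexive relation such that $X\leq_pY$ holds in each of the following cases:
\begin{itemize}
\item $Y$ is the leaf $p$, or $p$ occurs as a leaf of $Y$ but not of $X$;
\item some proper pair $(A,B)$ for $(X,Y)$ has $X'\leq_pY'$ for all $X'\in A$ and $Y'\in B$.
\end{itemize}
We write $X<_pY$ if $X\leq_pY$ but not $Y\leq_pX$.

\begin{framed}
\begin{definition}
\label{def:prudent}
A value $X$ is \emph{prudently weaker} than $Y$ for player $p$, written $X<^P_pY$, if $X<_pY$ or if there is a proper pair $(A,B)$ for $(X,Y)$ such that
\begin{itemize}
\item for all $(X',Y')\in A\times B$, either $X'<^P_pY'$ or the two are incomparable under $<^P_p$; and
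\item for some $(X',Y')\in A\times B$ we have $X'<^P_pY'$.
\end{itemize}
\end{definition}
\end{framed}

This is a recursion on the sum of the two heights. It is the definition of~\cite[Section 4.5]{ek}, with one convention made explicit and extended to all values: a value may be read as the list containing only itself. For simple values this is Rule~1 of~\cite{ek}, and the proof of their ordering relies on it whenever a whole value is compared with the options of another. The selfish relation of~\cite{ek} lists only two of the three kinds of proper pair. The proof below applies to that version too, and gives the same relation $<^P_p$.

It is not evident from the definition that $<^P_p$ is transitive, or even asymmetric. We now prove that it is a comparison of numbers.

\begin{framed}
\begin{theorem}
\label{thm:order}
For every $N\geq2$, every player $p$ and all values $X$ and $Y$,
\[
X<^P_pY\iff v_p(X)<v_p(Y).
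\]
\end{theorem}
\end{framed}

\begin{proof}
Put $x=v_p(X)$ and $y=v_p(Y)$. Call a proper pair $(A,B)$ \emph{increasing} if $v_p(X')\leq v_p(Y')$ for all $(X',Y')\in A\times B$, with at least one strict inequality.

\step{I}{If there is an increasing pair, then $x<y$.}
For either reading $A$ of $X$ we have $x=s(\min_Av_p,\max_Av_p)$, and likewise for $Y$. Hence $x\leq\max_Av_p\leq\min_Bv_p\leq y$. Equality throughout would force $v_p$ to be constant on $A\cup B$, leaving no strict inequality.

\step{II}{If $x<y$, and $X$ and $Y$ are not both leaves, there is an increasing pair.}
If $X$ is a leaf, then $x=0$, and we take $\{X\}$ and the options of $Y$. If $Y$ is a leaf, then $y=1$, and we take the options of $X$ and $\{Y\}$. Otherwise, let $a\leq b$ be the extreme ranks of the options of $X$, and $c\leq d$ those of the options of $Y$. If $b\leq y$, the options of $X$ and $\{Y\}$ form an increasing pair, since $a\leq x<y$. Similarly, if $c\geq x$, then $\{X\}$ and the options of $Y$ do. In the remaining case, $a<x<y<b$ and $c<x<y<d$. Then $x=s(a,b)$ gives $\beta(x)<\beta(y)$, while $y=s(c,d)$ gives $\beta(y)<\beta(x)$, a contradiction.

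\step{III}{If $X\leq_pY$, then $X=Y$ or $x<y$.}
The relation ``$X=Y$ or $v_p(X)<v_p(Y)$'' is reflexive and holds in the first case of the definition of $\leq_p$. It is closed under the second case by I, because one side of a proper pair has at least two elements, so that $X'\neq Y'$ for some $(X',Y')\in A\times B$. It therefore contains $\leq_p$.

\smallskip
We finish by induction on the sum of the heights. For two leaves, III shows that both sides of the equivalence say $X\neq p=Y$. In all other cases, the induction hypothesis turns Definition~\ref{def:prudent} into ``$X<_pY$, or there is an increasing pair''. By I--III this is equivalent to $x<y$.
\end{proof}

Thus two values have the same rank vector exactly when no player prefers one to the other. The rank vectors are the outcome classes of prudent play.

\subsection{Prudent play}
The \emph{prudent value} of a game is computed from the bottom up. A terminal position gets the winner as its value. At a position where $p$ moves, we take the set of values of the children and apply two rules from~\cite{ek}.

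\begin{framed}
\begin{myrule}[Merging]
\label{rule:merge}
Replace each value owned by $p$ by its options.
\end{myrule}
\begin{myrule}[Pruning]
Discard each value that is prudently weaker for $p$ than another one in the set.
\end{myrule}
\end{framed}

By Theorem~\ref{thm:order}, the values of largest rank for $p$ remain. If there is only one, it is the value of the position. Otherwise they become the options of a value owned by $p$. The rank vector of a game is that of its prudent value.

Call a value \emph{reduced} if it is a leaf, or if it is $[X_1,\ldots,X_m]_p$, where the $X_i$ are reduced, have the same rank for $p$, and are not owned by $p$.

\begin{framed}
\begin{lemma}
\label{lem:games}
For $d\geq0$ and any starting player, the prudent values of the games of length at most $d+1$ are exactly the reduced values of height at most $d$.
\end{lemma}
\end{framed}

\begin{proof}
A position with at most one move left has a leaf as its value. The rules turn reduced values of height at most $d-1$ into a reduced value of height at most $d$, so one inclusion follows by induction. Conversely, view a reduced value as a game in which only the owner can move at each inner node, and in which at a leaf $a$ only $a$ can move, ending the game. The rules change nothing, so this game has the given value, whoever starts.
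\end{proof}

For $N=3$ and $\{a,b,c\}=\{1,2,3\}$, the simple values of~\cite{ek} are $a_0=a$ and $a_{i+1}=[b_i,c_i]_a$. We can now derive the main theorem of that paper.

\begin{framed}
\begin{corollary}[Edixhoven and Kosters~\cite{ek}]
\label{cor:three}
For $N=3$, the prudent values of the games of length at most $n$ are the $3n$ simple values $a_i$ with $i<n$. Their rank vectors are distinct.
\end{corollary}
\end{framed}

\begin{proof}
Let $\rho_i=\frac13+\frac23(-\frac12)^i$. These are the distinct numbers $1,0,\frac12,\frac14,\frac38,\ldots$. By induction, $\rho_i$ and $\rho_{i+1}$ are adjacent multiples of $2^{-i}$, and the simplest number between them is their midpoint $\rho_{i+2}$. It follows that $a_i$ has rank $\rho_i$ for $a$ and rank $\rho_{i+1}$ for the two others. So the simple values are reduced and have distinct rank vectors, and $a_i$ has height $i$.

The only ties for $a$ among simple values are within the sets $\{a_{i+1},b_i,c_i\}$, and $a$ owns $a_{i+1}$. Hence a reduced value with owner $a$ and simple options is $[b_i,c_i]_a$ for some $i$. By induction all reduced values are simple, and Lemma~\ref{lem:games} applies.
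\end{proof}

\subsection{Four or more players}
From now on, $N\geq4$. The reduced values themselves then no longer form a small set, which is why we classify their rank vectors.

\begin{framed}
\begin{example}
Every value with leaves in $\{1,2\}$ whose owners alternate between 3 and 4 is reduced. Let $\tau_d$ count those of height at most $d$ that are not owned by 3. Then $\tau_0=2$ and $\tau_{d+1}=2^{\tau_d}-\tau_d+1$, which gives $2,3,6,59,2^{59}-58,\ldots$.
\end{example}
\end{framed}

Let $\cR$ be the set of rank vectors of reduced values. It is invariant under permutations of the coordinates. To build members of $\cR$, we first show that Rule~\ref{rule:merge} can always be avoided by a change of owner.

\begin{framed}
\begin{lemma}
\label{lem:closure}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Each $x\in\cR$ other than a unit vector is the rank vector of infinitely many reduced values with any prescribed owner.
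\item If a finite nonempty set $S\subseteq\cR$ has a constant coordinate, then $\sigma S\in\cR$.
\item (Interpolation.) Let each coordinate of $z(t)$ be $t$, $1-t$ or a constant, with at least one constant. If $z(a),z(b)\in\cR$, then $z(t)\in\cR$ for all dyadic $t$ between $a$ and $b$.
\end{enumerate}
\end{lemma}
\end{framed}

\begin{proof}
(a) Use induction on the height of a reduced value $X$ with $v(X)=x$, and let $p$ be its owner. We first add an option to $X$ to get a reduced value $X'\neq X$ with the same rank vector. If some option of $X$ is not a leaf, the induction hypothesis provides a new value, not owned by $p$, with the same rank vector as that option, and we add it. If all options are leaves, they differ from $p$. Take two of them, $a$ and $b$, and a player $r\notin\{a,b,p\}$, and add $[a,b]_r$. In both cases no minimum or maximum of a coordinate changes.

The values $[X,X']_q$ with $q\neq p$ are reduced, have rank vector $x$, and have at least three different owners. Given three such values, any player can take two that they do not own as the options of a new, higher one. Repeating this gives arbitrarily high values with every owner.

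(b) We may assume $|S|\geq2$. If coordinate $p$ is constant, use (a) to represent the members of $S$ by reduced values not owned by $p$, and make these the options of a value owned by $p$.

(c) We have $\sigma\{z(t),z(t')\}=z(s(t,t'))$ for $t\leq t'$. Apply (b) and Lemma~\ref{lem:dyadic}(c).
\end{proof}

We can now state the analogue of the three-player theorem.

\begin{framed}
\begin{theorem}
\label{thm:main}
Let $N\geq4$. A vector $x\in\D^N$ is the rank vector of a prudent short game if and only if it satisfies the following conditions:
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $x_p+x_q\leq1$ whenever $p\neq q$;
\item if at most two coordinates of $x$ are nonzero, then $x_1+\cdots+x_N=1$;
\item $x$ is not a permutation of $(1-t,t,\ldots,t)$ with $0<t\leq\half$.
\end{enumerate}
\end{theorem}
\end{framed}

\begin{proof}
Call a vector satisfying these conditions \emph{admissible}. By Lemma~\ref{lem:games} we must show that $\cR$ is the set of admissible vectors.

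We begin with necessity. By Lemma~\ref{lem:dyadic}(a), the operation $\sigma$ preserves both the inequality $x_q\leq1-x_p$ and the equality $x_q=1-x_p$. The inequality holds at all leaves, which gives (A1). If only $x_p$ and $x_q$ can be nonzero, then all leaves are $p$ or $q$ and satisfy the equality, which gives (A2).

Suppose that $X$ is a reduced value of least height with rank vector $x=(1-t,t,\ldots,t)$, where $0<t\leq\half$. It is not a leaf. Call a coordinate \emph{fixed} if all options of $X$ agree with $x$ there. The owner's coordinate is fixed. If $p$ is fixed and $x_p+x_q=1$ with $q\neq p$, then by (A1) all options have rank at most $x_q$ for $q$. As $x_q$ lies strictly below the largest of these ranks unless they are all equal, $q$ is fixed too. Since $x_1+x_q=1$ for all $q>1$, every coordinate is fixed. So the options of $X$ have rank vector $x$, contradicting minimality. This proves (A3).

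We prove sufficiency in four steps, by the size of the \emph{support}, the set of nonzero coordinates.

\step{I}{Support of size at most two.}
Let $T$ be a nonempty set of at most $N-2$ players, and let $p\notin T$. Then
\begin{equation}
\label{eq:spine}
(1-t)e_p+t\sum_{q\in T}e_q\in\cR\qquad\text{for all dyadic }t\in[0,\half].
\end{equation}
Indeed, $t=0$ gives $e_p$, and $t=\half$ gives $\sigma\{e_q:q\in T\cup\{p\}\}$. Some coordinate is zero throughout, so Lemma~\ref{lem:closure}(b) and (c) apply. The case $|T|=1$ covers the admissible vectors with support of size at most two.

\step{II}{Support of size three.}
We work in the first three coordinates. The fourth is zero, so Lemma~\ref{lem:closure}(b) always applies. Write $\langle i,j,k\rangle=(2^{-i},2^{-j},2^{-k})$ for $i,j,k\geq1$. We show that these vectors lie in $\cR$ by induction on $i+j+k$, assuming by symmetry that $i\leq j\leq k$. If $j=1$, interpolate between $(\half,\half,0)$ and $(\half,\half,\half)$, which are given by~\eqref{eq:spine}. If $i=1<j$, use
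\[
\langle1,j,k\rangle=\sigma\{e_1,\langle2,j-1,k-1\rangle\}.
\]
If $i>1$, use
\[
\langle i,j,k\rangle=\sigma\{\langle i+1,j-1,k-1\rangle,\langle i-1,j+1,k-1\rangle,\langle i-1,j-1,k+1\rangle\}.
\]
Interpolating in one coordinate at a time now gives all dyadic points of $(0,\half]^3$.

The remaining admissible vectors have, after reordering, $x_1>\half$ and $0<x_3\leq x_2\leq1-x_1$. By~\eqref{eq:spine}, both $(1-x_2,x_2,0)$ and $(1-x_2,x_2,x_2)$ lie in $\cR$, hence so does $(1-x_2,x_2,x_3)$. Interpolating between this vector and $(\half,x_2,x_3)$ gives $x$.

\step{III}{Larger supports.}
Let $4\leq k\leq N$, and assume that all admissible vectors with support of size $k-1$ lie in $\cR$. We then have the following \emph{lowering property}: if $z\in\cR$ has support of size $k$, and $x\leq z$ is a dyadic vector with the same support, then $x\in\cR$. Indeed, setting one coordinate of $z$ to zero gives an admissible vector with support of size $k-1\geq3$. By interpolation we can lower that coordinate to its value in $x$, and we repeat this for the other coordinates.

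Let $x$ be admissible with support of size $k$ and $x_1\geq\cdots\geq x_N$, and put $t=\min(\half,1-x_1)$. Then $x_1\leq1-t$, and $x_q\leq t$ for $q>1$. If $k<N$, then $x$ is obtained by lowering a vector from~\eqref{eq:spine}. By induction this settles all $k<N$, and the lowering property also holds for $k=N$.

\step{IV}{Full support.}
With $x$ and $t$ as above and $k=N$, condition (A3) gives $x_N<t$. By lowering, it suffices to prove that
\[
w(t,c)=(1-t,t,\ldots,t,c)\in\cR\qquad\text{for all dyadic }0<c<t\leq\half.
\]
We use induction on $\beta(c)$ and, for fixed $c$, on $\beta(t)$. For $t=\half$ we have
\[
w(\half,c)=\sigma\{(1-c)e_q+ce_N:q<N\}\in\cR.
\]
Let $t<\half$. Then $t^+\leq\half$, so $w(t^+,c)\in\cR$. If $t^->c$, then also $w(t^-,c)\in\cR$, and we interpolate.

Suppose therefore that $t^-\leq c$, and choose a dyadic $u$ with $c<u<\min(t,c^+)$. For $1<q<N$, let $y^q$ have first coordinate $1-u$, coordinate $q$ equal to $u$, last coordinate $c$, and all other coordinates equal to $c^-$. As $N\geq4$, there is at least one such other coordinate. If $c^-=0$, then $y^q\in\cR$ by II. If $c^->0$, then $y^q$ is obtained by lowering a permutation of $w(u,c^-)$, which lies in $\cR$ because $\beta(c^-)<\beta(c)$. By Lemma~\ref{lem:dyadic}(b) we have $s(c^-,u)=c$ and $s(u,t^+)=s(c,t^+)=t$. Hence
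\[
y:=\sigma\{y^2,\ldots,y^{N-1}\}=(1-u,c,\ldots,c)
\quad\text{and}\quad
\sigma\{y,w(t^+,c)\}=w(t,c).
\]
The last coordinate is constant in both sets, so $w(t,c)\in\cR$.
\end{proof}

\section{Simplification results}
\label{sec:results}
We now count the rank vectors of games of a given length, for fixed $N\geq4$. Let $\cR_d$ be the set of rank vectors of reduced values of height at most $d$. Let $\cR^p_d$ be the set of those attained by such a value with owner $p$.

By Lemma~\ref{lem:dyadic}(a), all coordinates of a vector in $\cR_d$ have birthday at most $d$. For $d\geq1$, at least one has birthday at most $d-1$, because the owner's rank is that of an option. We will show that almost all admissible vectors with these two properties lie in $\cR_d$. This requires constructions that do not waste a single level of the tree.

Let $\cF_d$ consist of the unit vectors and the vectors that lie in $\cR^p_d$ for at least two players $p$. By Lemma~\ref{lem:closure}(a), every member of $\cR$ lies in $\cF_d$ for all large $d$. We use three observations.
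\begin{enumerate}[label=(H\arabic*),leftmargin=3em]
\item Let $|S|\geq2$, let coordinate $p$ be constant on $S$, and let each member of $S$ be attained by a reduced value of height at most $d$ that is not owned by $p$. Then $\sigma S\in\cR^p_{d+1}$. Members of $\cF_d$ meet the last requirement for every $p$.
\item Consequently, if $S\subseteq\cF_d$ has two constant coordinates, then $\sigma S\in\cF_{d+1}$.
\item A non-unit vector in $\cF_d$ lies in $\cR^p_{d+1}$ for every $p$. Indeed, if it is attained by $X$ and $X'$ with different owners, then either $p$ owns one of them or we can use $[X,X']_p$.
\end{enumerate}

Consider the open polytope
\[
P=\{x\in\mathbb{R}^N: x_p>0\text{ and }x_p+x_q<1\text{ for all }p\neq q\}.
\]
An \emph{interval of level $m$} is one of the form $[i2^{-m},(i+1)2^{-m}]$ with $i$ an integer. Its interior dyadic points have birthday greater than $m$, and their neighbours lie in the interval.

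We first treat the case where only one coordinate has a large birthday.

\begin{framed}
\begin{lemma}
\label{lem:line}
Let $J$ be an interval of level $m$, and let $y=(y_2,\ldots,y_N)$ be dyadic with $J\times\{y\}\subseteq P$. Then there is a $K$ such that $(t,y)\in\cF_{\max(K,\beta(t))}$ for all dyadic $t\in J$.
\end{lemma}
\end{framed}

\begin{proof}
For an integer $c\geq0$, say that $z=(z_2,\ldots,z_N)$ has \emph{lag at most $c$} if there is a $K$ with $(t,z)\in\cF_{\max(K,\beta(t)+c)}$ for all dyadic $t\in J$. We must show that $y$ has lag $0$. We will find one point of lag $0$ and spread this property along segments parallel to the axes.

\step{I}{If $(t,z)$ is admissible at both endpoints of $J$, then $z$ has finite lag.}
By Theorem~\ref{thm:main}, these two vectors lie in some $\cF_c$. For interior $t$ we have $(t,z)=\sigma\{(t^-,z),(t^+,z)\}$. So (H2) and induction on $\beta(t)$ give $(t,z)\in\cF_{\beta(t)+c}$.

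\step{II}{Let $z$ and $z'$ differ in exactly one coordinate, and have lags at most $c$ and $c+1$ respectively. Then $z''=\sigma\{z,z'\}$ has lag at most $c$.}
Let $t\in J$ have a large birthday $k$, let $t'$ be its older neighbour, and let $t''$ be the other one. Both $(t'',z)$ and $(t',z')$ lie in $\cF_{k-1+c}$. They agree in $N-2\geq2$ coordinates, so (H2) gives $(t,z'')\in\cF_{k+c}$. For the finitely many other $t$, Lemma~\ref{lem:closure}(b) gives $(t,z'')=\sigma\{(t,z),(t,z')\}\in\cR$, and we enlarge $K$ to cover them.

\step{III}{Let $z$ and $z'$ differ in exactly one coordinate, where $z$ has lag $0$ and $z'$ has finite lag. Then all dyadic points of the half-open segment $[z,z')$ have lag $0$.}
Suppose that $z'$ has lag at most $c+1$, with $c\geq0$. By II, the points $z^{(0)}=z$ and $z^{(i+1)}=\sigma\{z^{(i)},z'\}$ have lag at most $c$. They move strictly towards $z'$. They converge to it, since otherwise a dyadic point between their limit and $z'$ would bound the birthdays of infinitely many distinct numbers. Also by II, the points of the segment with lag at most $c$ are closed under $\sigma$. By Lemma~\ref{lem:dyadic}(c), all dyadic points of $[z,z')$ therefore have lag at most $c$. Given a target in $[z,z')$, replace $z'$ by a dyadic point strictly between the target and $z'$, and repeat until $c=0$.

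\step{IV}{There is a point of lag $0$.}
Since $J$ has level $m$ and $1\notin J$, there is a $\gamma=2^{-g}$ with $1\leq g\leq m$ such that $J\subseteq I=[1-2\gamma,1-\gamma]$. We claim that $z^*=(\gamma,\gamma,0,\ldots,0)$ has lag $0$.

For $q\neq1$ we have $(1-2^{-j})e_1+2^{-j}e_q\in\cF_j$, by starting from $e_q$ and combining with $e_1$ repeatedly using (H2). In particular, $a=(1-2\gamma)e_1+2\gamma e_2$ and $b=(1-2\gamma)e_1+2\gamma e_3$ lie in $\cF_{g-1}$. By (H1), the vectors
\[
\sigma\{a,b\}=(1-2\gamma,z^*)\quad\text{and}\quad\sigma\{a,b,e_1\}=(1-\gamma,z^*)
\]
lie in $\cR^4_g$. Interior dyadic points $t$ of $I$ have $\beta(t)>g$. Applying (H1) to $\{(t^-,z^*),(t^+,z^*)\}$ with $p=2$ and with $p=3$ shows, by induction on $\beta(t)$, that $(t,z^*)\in\cF_{\beta(t)}$. The two endpoints are covered by taking $K$ large.

\step{V}{The point $y$ has lag $0$.}
Choose a positive dyadic $\varepsilon$ smaller than $\gamma$ and all $y_q$. Walk from $z^*$ to $y$, changing one coordinate at a time. First lower the two entries $\gamma$ to $\varepsilon$, and then raise each coordinate to its value in $y$.

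Each move can be extended slightly, to a dyadic point $z'$ for which $(t,z')$ is admissible at both endpoints of $J$. For the two downward moves, this is because $(t,z')$ has support of size three and is at most $(1-\gamma,z^*)$. For the upward moves, the support has size at least three, and all sums of two coordinates stay below $1$ because $J\times\{y\}\subseteq P$. By I and III, every move preserves lag $0$.
\end{proof}

Next we allow all birthdays to be large.

\begin{framed}
\begin{lemma}
\label{lem:cube}
Let $Q\subseteq P$ be a product of $N$ intervals of level $m$. For all sufficiently large $d$ and every player $p$, each dyadic $x\in Q$ with $\beta(x_j)\leq d$ for all $j$ and $\beta(x_p)\leq d-1$ lies in $\cR^p_d$.
\end{lemma}
\end{framed}

\begin{proof}
Note that $m\geq1$. For a vector $c$ of $N$ non-negative integers, let $H(d,c,p)$ be the following statement:
\begin{quote}
every dyadic $x\in Q$ with $\beta(x_j)\leq d-c_j$ for all $j$ and $\beta(x_p)\leq d-c_p-1$ lies in $\cR^p_d$.
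\end{quote}
Call $c$ \emph{good} if $H(d,c,p)$ holds for all $p$ and all large $d$. Increasing a coordinate of a good vector keeps it good. We must show that the zero vector is good.

\step{I}{Let $d\geq m+1+\max_jc_j$. Suppose that for each $q\neq p$ there is a player $r(q)\notin\{p,q\}$ such that $H(d,c',r(q))$ holds, either for $c'=c$ or for $c'=c+e_\ell$ with some $\ell\notin\{p,q,r(q)\}$. Then $H(d+1,c,p)$ holds.}

Take $x$ as in $H(d+1,c,p)$. Call a coordinate $j\neq p$ \emph{fine} if $\beta(x_j)\geq d-c_j$; this bound is at least $m+1\geq2$. For $q\neq p$, obtain $x^q$ from $x$ by replacing each fine coordinate by its older neighbour, except that coordinate $q$, if fine, is replaced by its other neighbour. Then $x^q\in Q$, and
\[
\beta(x^q_j)\leq d-c_j\quad\text{for }j\in\{p,q\},\qquad
\beta(x^q_j)\leq d-c_j-1\quad\text{otherwise}.
\]
By hypothesis, $x^q$ is the rank vector of a reduced value $X^q$ of height at most $d$ with owner $r(q)\neq p$. These values are not all equal, since $r(r(q))\neq r(q)$, and they all have rank $x_p$ for $p$. They are thus the options of a reduced value with owner $p$. In each fine coordinate both neighbours occur among the $x^q$, and the other coordinates are constant. So this value has rank vector $x$.

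\step{II}{There is a $C$ such that every $c$ with at most one coordinate below $C$ is good.}
Apply Lemma~\ref{lem:line} with each coordinate $q$ in the role of the first, and with each of the finitely many choices in $Q$ of the other coordinates having birthdays at most $m+1$. Let $K\geq m+1$ work for all of them, and put $d=K+1$ and $C=d-m-1$.

Fix $q$, and let $c_q=0$ and $c_j=C$ for $j\neq q$. Take $x$ as in $H(d,c,p)$. If $\beta(x_q)\leq K$, then $x\in\cF_K$, and (H3) gives $x\in\cR^p_d$. If $\beta(x_q)=d$, then $p\neq q$. Replacing $x_q$ by its neighbours gives two members of $\cF_K$, and (H1) gives $x\in\cR^p_d$. So $H(d,c,p)$ holds for all $p$. By I with $c'=c$, it also holds for all larger $d$. Hence $c$ is good, and so is every larger vector.

\step{III}{If $i\neq j$ and both $c+e_i$ and $c+e_j$ are good, then $c$ is good.}
First let $p\notin\{i,j\}$. For $q\neq p$, choose $\ell\in\{i,j\}\setminus\{q\}$ and $r(q)\notin\{p,q,\ell\}$, which is possible as $N\geq4$. By I with $c'=c+e_\ell$, the statement $H(d,c,p)$ holds for all large $d$. Now let $p\in\{i,j\}$. For $q\neq p$, choose $r(q)\notin\{i,j,q\}$. We have just shown $H(d,c,r(q))$ for all large $d$, so I applies with $c'=c$.

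\smallskip
By II, III and downward induction on $c_1+\cdots+c_N$, all vectors in $\{0,\ldots,C\}^N$ are good.
\end{proof}

The count is now a volume computation.

\begin{framed}
\begin{theorem}
\label{thm:count}
Fix $N\geq4$ and a starting player. As $n\to\infty$, the number of rank vectors of prudent games of length at most $n$ is
\[
(2+o(1))\,(2^N-1)\,2^{N(n-3)}.
\]
\end{theorem}
\end{framed}

\begin{proof}
By Lemma~\ref{lem:games}, this number is $|\cR_d|$ with $d=n-1$. Let $\Lambda_d$ be the set of points $2^{-d}(k_1,\ldots,k_N)$ with integers $k_j$ that are not all odd. A fixed bounded polytope of volume $V$ contains $(V+o(1))(1-2^{-N})2^{Nd}$ points of $\Lambda_d$.

By (A1) and the remarks at the start of this section, $\cR_d\subseteq\overline P\cap\Lambda_d$. Conversely, all but an arbitrarily small part of the volume of $P$ is covered by finitely many cubes $Q\subseteq P$ of a common level. By Lemma~\ref{lem:cube}, $Q\cap\Lambda_d\subseteq\cR_d$ for each of them once $d$ is large. Therefore
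\[
|\cR_d|=(\operatorname{vol}P+o(1))(1-2^{-N})2^{Nd}.
\]
At most one coordinate of a point of $P$ exceeds $\half$, so
\[
\operatorname{vol}P=2^{-N}+N\int_{1/2}^1(1-t)^{N-1}\,dt=2^{1-N}.
\]
Substituting this and $d=n-1$ gives the result.
\end{proof}

Where three players have $3n$ outcome classes, four players thus have asymptotically $30\cdot16^{n-3}$, and five have asymptotically $62\cdot32^{n-3}$. By Theorem~\ref{thm:order}, any notation from which all prudent preferences can be read off needs at least this many symbols.

Without a fixed starting player, we can describe a game by the list of its $N$ rank vectors, one for each starter. The entries of this list do not constrain each other.

\begin{framed}
\begin{corollary}
\label{cor:start}
For fixed $N\geq4$, the lists that occur are exactly the lists of $N$ admissible vectors. Games of length at most $n$ for every starter give $\Theta(2^{N^2n})$ different lists.
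\end{corollary}
\end{framed}

\begin{proof}
Given reduced values $X_1,\ldots,X_N$, take an initial position in which each player $p$ has one move, leading to the game built for $X_p$ in Lemma~\ref{lem:games}. If $p$ starts, the prudent value is $X_p$. So all lists of admissible vectors occur, and the number of lists for length at most $n$ lies between $|\cR_{n-2}|^N$ and $|\cR_{n-1}|^N$.
\end{proof}

\section{Conclusions and further research}
\label{sec:conclusions}
For any number of players, prudent preferences are described by one dyadic rank per player. With three players the rank vectors form three sequences, the simple values. With four or more they include all dyadic points of an $N$-dimensional open polytope, and we have found their asymptotic number for games of a given length.

One feature of the three-player case is lost. For $N\geq4$ the rank vector does not determine the owner, and Rule~\ref{rule:merge} depends on the owner. For example, $[1,2]_3$ and $[1,2]_4$ have the same rank vector. If player 4 chooses between one of them and the leaf $1$, the resulting rank for player 1 is $\frac34$ in the first case and $\frac12$ in the second. An evaluation that uses merging must therefore keep more than the ranks. If merging is omitted, the ranks suffice: a position where $p$ moves has rank vector $\sigma S$, where $S$ consists of those rank vectors of its children whose coordinate $p$ is largest. Theorems~\ref{thm:main} and~\ref{thm:count} hold under that convention as well. The necessary conditions and the upper bound use only that all options have the same rank for the owner, and the games built in Lemma~\ref{lem:games} never call for merging.

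Our lower bounds concern the class of all short games. For Clobber we obtain only the necessary conditions and the upper bound, and it would be interesting to know which admissible vectors occur on graphs, or on $1\times n$ boards. We also do not know the least length needed for each individual vector. Finally, disjunctive sums and games in which only some players are prudent, both raised in~\cite{ek}, are not treated here.

\end{document}
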